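\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Worst-Case Accuracy of Hyperdimensional Computing with Any Number of Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Worst-Case Accuracy of HDC with Any Number of Classes}
\institute{}
\maketitle

\begin{abstract}
A hyperdimensional computing (HDC) classifier stores one binary hypervector per class and predicts the class with the largest inner product. Yan, Wang, Tang and Wong defined its worst-case accuracy on $K$ linearly separable classes in dimension $d$. They evaluated it for $K=2$, where it tends to $1/2$. In this paper, we treat every number of classes. For all sufficiently large $d$ and all $K\ge2$, we prove that the worst-case accuracy is
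\[
\frac1K\left(1+\Theta\left(\min\left\{1,\sqrt{\frac{\log K}{\log d}}\right\}\right)\right),
\]
with absolute constants. Binary class hypervectors are therefore asymptotically no better than guessing exactly when $K=d^{o(1)}$. The upper bound comes from a variance inequality for the decision regions of binary classifiers. The lower bound is a randomized construction based on the majorizing measure theorem.

\keywords{Hyperdimensional computing \and Multiclass classification \and Binary weights.}
\end{abstract}

\section{Introduction}

{\em Hyperdimensional computing} (HDC) represents each class by a long binary vector and classifies an encoded input by similarity to these vectors~\cite{thomas}. Binary storage makes inference cheap, but it also restricts the decision boundaries that the model can express.

Yan et al.~\cite{yan} measured this restriction by the worst-case accuracy $Acc^w_{K,d}$. An adversary defines $K$ classes by real vectors in dimension $d$, and the learner answers with the best $K$ binary vectors. Their main theorem is the two-class formula
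\begin{equation}\label{eq:two}
Acc^w_{2,d}=\frac12+\frac1\pi\arcsin\frac1{\sqrt{\Lambda_d}},\qquad
\Lambda_d=\sum_{j=1}^d\big(\sqrt j-\sqrt{j-1}\big)^2\sim\frac{\log d}4 .
\end{equation}
For $K\ge3$ they replace the accuracy by an average of two-class accuracies, which they call the quasi-accuracy.

Most HDC tasks have more than two classes, and the argument behind~\eqref{eq:two} does not extend to them. With two classes the accuracy depends on a single angle. With $K$ classes, a decision region can have $K-1$ facets, and their normals can have supports of very different sizes. The learner can collect a small gain from each size, and we need to know how these gains add up.

We show that the relative advantage over guessing grows as $\sqrt{\log K}$ until it reaches constant order. Our contributions are the following.
\begin{itemize}
\item We construct $K$ equally likely classes on which every binary classifier has accuracy at most $(1+C\sqrt{\log K/\log d})/K$. A simpler construction gives the bound $4/K$.
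\item We prove a matching lower bound. It holds for all real class vectors, including those that give unbalanced classes.
\item Both bounds are uniform in $K$ and $d$. They give the limit and the rate for each fixed $K$, and they locate the threshold $K=d^{o(1)}$ for the collapse to guessing.
\end{itemize}

\paragraph{Organisation}
Section~\ref{sec:back} fixes the model and lists the tools we cite. Section~\ref{sec:main} states the theorem and derives it from six lemmas. Section~\ref{sec:res} gives consequences and a comparison with earlier work, and Section~\ref{sec:disc} discusses limitations. The lemmas are proved in the Appendix.

\section{Background}\label{sec:back}

We use the model of~\cite{yan}. An encoded input $r$ is uniform in the unit ball of $\mathbb R^d$. Pairwise distinct vectors $R_1,\dots,R_K\in[0,1]^d$ define its label $Y=\arg\max_iR_i\cdot r$. Set
\[
Acc(R)=\max_{\hat R_1,\dots,\hat R_K\in\{0,1\}^d}
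\Prob\big(\hat R_Y\cdot r>\hat R_j\cdot r\text{ for all }j\ne Y\big),
\qquad Acc^w_{K,d}=\inf_R Acc(R).
\]
Distinctness makes $Y$ well defined almost surely, and it is also implicit in~\eqref{eq:two}. The $\hat R_i$ may coincide, but a tie counts as an error.

Only the direction of $r$ matters, so we replace $r$ by a standard Gaussian vector $g$, with law $\gamma$. A common translation and positive scaling of the class vectors changes no comparison. We may therefore take $R_i\in\mathbb R^d$ and $\hat R_i\in\{\pm1\}^d$.

The {\em mass} of a set $G$ of labels is $p(G)=\Prob(Y\in G)$. The centroid of class $i$ is $s_i=\E[g\mid Y=i]$, or $0$ if the class has mass zero. A {\em ternary} vector is a nonzero element of $\{0,\pm1\}^d$. Norms are Euclidean and $\log$ is the natural logarithm. The letters $c,C$ denote positive absolute constants that may change from line to line.

We use the following known facts.
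\begin{enumerate}
\item[(F1)] Relative entropy satisfies $\E_QF\le\KL(Q\|P)+\log\E_Pe^F$. In particular, $\|\E[g\mid g\in A]\|^2\le2\log(1/\gamma(A))$. We also use its chain rule, data processing, superadditivity with respect to a product measure, and Pinsker's inequality~\cite{blm}.
\item[(F2)] If $A$ is convex with $\gamma(A)>0$ and $f$ is $1$-Lipschitz, then $\Var(f(g)\mid g\in A)\le1$. Marginals of log-concave functions are log-concave (Pr\'ekopa's theorem). See~\cite{bl}.
\item[(F3)] For a bounded Lipschitz vector field $\xi$, put $\xi^*=g\cdot\xi-\mathrm{div}\,\xi$. Gaussian integration by parts~\cite{nualart} gives, for every fixed vector $h$,
\[
\E\xi^*=0,\qquad \E[(h\cdot g)\xi^*]=\E[h\cdot\xi],\qquad
\E(\xi^*)^2=\E\|\xi\|^2+\E\,\tr\big((\nabla\xi)^2\big).
\]
\item[(F4)] For smooth integrable $f$, $\E|f(g)-\E f(g)|\le C\,\E\|\nabla f(g)\|$~\cite{pisier}.
\item[(F5)] A log-concave density on $\mathbb R^2$ with mean $0$ and covariance $I$ is at least $c$ on the disc of radius $1/9$ about $0$~\cite{lv}.
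\item[(F6)] Let $T\subset\mathbb R^d$ be finite with $0\in T$, and let $w=\E\max_{t\in T}t\cdot g$. There are vectors $t_1,t_2,\dots$ with $\|t_k\|\le Cw/\sqrt{\log(k+1)}$ whose closed convex hull contains $T$. This is the convex hull form of Talagrand's majorizing measure theorem~\cite{tal87,tal21}.
\end{enumerate}

\section{Binary class hypervectors barely beat guessing}\label{sec:main}

Throughout, let
\[
K_*=\min\{K,d\},\qquad \eps=\sqrt{\frac{\log K_*}{\log d}} .
\]

\begin{theorem}\label{thm}
There are absolute constants $c,C,d_0>0$ such that, for all $d\ge d_0$ and all $K\ge2$,
\[
\frac{1+c\,\eps}{K}\ \le\ Acc^w_{K,d}\ \le\ \frac{\min\{4,\,1+C\eps\}}{K}.
\]
The upper bound holds for every $d\ge2$.
\end{theorem}

\subsection{Class-dimension-accuracy analysis}

Let $u_0,\dots,u_{L-1}$ be the indicator vectors of disjoint sets of $1,4,\dots,4^{L-1}$ coordinates, normalized to unit length. Put $h=\sum_\ell u_\ell$, so that $\|h\|^2=L$. This is a block version of the hard direction of~\cite{yan}. The first lemma says that the output of a binary classifier removes little of the variance of $h\cdot g$, however large $L$ is.

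\begin{lemma}\label{lem:var}
Let $B,B_1,\dots,B_n\in\{\pm1\}^d$ be distinct, with $n\ge1$, and let $\mathcal C=\{x:B\cdot x>B_j\cdot x\text{ for all }j\}$. Then
\[
L-\Var(h\cdot g\mid g\in\mathcal C)\le C\log\frac1{\gamma(\mathcal C)} .
\]
\end{lemma}

Our classes will have mass $1/K$, so we need to turn this into a multiplicative bound on probabilities.

\begin{lemma}\label{lem:sector}
Let $\mu$ be a probability measure on $\mathbb R^2$ with a bounded log-concave density relative to the standard Gaussian measure. Suppose it has mean $s$ and covariance $\Sigma\preceq I$, with $\Delta=2-\tr\,\Sigma\le1/2$. Then every sector with vertex $0$ and angle $2\pi/K$ has $\mu$-measure at most $(1+C\Delta+C\|s\|)/K$.
\end{lemma}

\paragraph{Proof of the upper bound.}
For orthonormal vectors $u,v$, take
\[
R_i=\cos(2\pi i/K)\,u+\sin(2\pi i/K)\,v .
\]
The classes are $K$ equal sectors in the plane of $z=(u\cdot g,v\cdot g)$.

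First let $u,v$ be the first two coordinate vectors, and condition on the other coordinates of $g$. Among binary vectors that agree in their first two coordinates, at most one can now ever be the strict winner. So at most four labels can be predicted. Each is the true label with conditional probability $1/K$, and hence $Acc^w_{K,d}\le4/K$.

Next let $L=\lfloor\log_4d\rfloor$, and let $c_1$ be a small absolute constant. If $\log K>c_1L$, then $\eps\ge c$ and the bound $4/K$ suffices. Assume $\log K\le c_1L$. Let $u,v$ be two copies of $h/\sqrt L$ on disjoint coordinates.

Fix any binary class vectors, not all equal. Their distinct values define decision regions $\mathcal C_1,\dots,\mathcal C_n$ with $n\le K$, and at most one label is predicted in each. Let $q_j=\gamma(\mathcal C_j)$. Let $\bar z_j$ and $\Sigma_j$ be the mean and covariance of $z$ given $g\in\mathcal C_j$, and put $\Delta_j=2-\tr\,\Sigma_j$. Lemma~\ref{lem:var} gives $\Delta_j\le C\log(1/q_j)/L$. By the law of total variance,
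\begin{equation}\label{eq:total}
\sum_jq_j\|\bar z_j\|^2=\sum_jq_j\Delta_j\le\frac CL\sum_jq_j\log\frac1{q_j}\le\frac{C\log K}{L}.
\end{equation}
By (F2), Lemma~\ref{lem:sector} applies to the conditional law of $z$ whenever $\Delta_j\le1/2$. Every other region has $q_j\le e^{-cL}$. By~\eqref{eq:total} and the Cauchy--Schwarz inequality, $K$ times the accuracy is at most
\[
\sum_jq_j\big(1+C\Delta_j+C\|\bar z_j\|\big)+K^2e^{-cL}
\le1+C\sqrt{\frac{\log K}L}+K^2e^{-cL}.
\]
For $c_1$ small enough, the last term is at most $e^{-cL/2}\le C\eps$. \qed

\subsection{Constructing the class hypervectors}

Now fix arbitrary distinct $R_1,\dots,R_K$. We first show that many centroids line up with a list of directions, and that a late position in the list is compensated by a large inner product. Put $\kappa_k=\sqrt{\log_2(k+1)}\ge1$.

\begin{lemma}\label{lem:list}
There are unit vectors $e_1,e_2,\dots$ and a set of labels of mass at least $1/40$ such that each label $i$ in the set has an index $k(i)$ with $e_{k(i)}\cdot s_i\ge c_0\kappa_{k(i)}$. Here $c_0\in(0,1]$ is absolute.
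\end{lemma}

Labels with the same direction can share a test. A {\em $b$-bit test} consists of ternary vectors $a_1,\dots,a_b$ with disjoint supports and an odd function $\phi:\{\pm1\}^b\to\{\pm1\}$. Its {\em length} is $\sum_\ell\|a_\ell\|$. We write $\phi(g)$ for $\phi(\sgn(a_1\cdot g),\dots,\sgn(a_b\cdot g))$. Oddness gives $\E\phi(g)=0$.

In Lemmas~\ref{lem:test}--\ref{lem:combine}, $d$ exceeds a large absolute constant and $1/\log d\le\delta\le\delta_0$, where $\delta_0$ is a small absolute constant.

\begin{lemma}\label{lem:test}
Let $\kappa\ge1$, and let $\nu$ be a probability measure on $\mathbb R^d$ with mean $s$. Let $H$ be a set of coordinates and $s_H$ the restriction of $s$ to $H$. Suppose that
\[
|H|\le\delta^2d/\kappa^2,\qquad \|s_H\|\ge c_0\kappa/2,\qquad \KL(\nu\|\gamma)\le8\kappa^2,
\]
and that $a\cdot s\le2\|a\|$ for every ternary $a$ supported in $H$. For each integer $1\le b\le\log_2d$, there is a $b$-bit test of length at most $C_1\delta\sqrt d$ with
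\[
\E_\nu\phi\ge c\min\Big\{1,\kappa\sqrt{b/\log d}\Big\}-C\delta .
\]
Here $C_1\ge1$ is absolute.
\end{lemma}

To place many tests in one classifier, we divide its vectors into {\em slots} and let random signs choose between the slots. Write $\hat g=g/\|g\|$. There are two kinds of slot, and each has a function $y(g)$ that gives its expected best score on $\hat g$.
\begin{itemize}
\item A {\em plain slot} has a bias $\mu\in[-1,1]^d$ with $\|\mu\|\le\delta\sqrt d$. It holds one sign vector with independent coordinates and mean $\mu$. Here $y=\mu\cdot\hat g$.
\item A {\em test slot} has a $b$-bit test of length at most $\delta\sqrt d$. It holds the $2^b$ vectors $\sigma+\sum_\ell x_\ell a_\ell$ for $x\in\{\pm1\}^b$. The common part $\sigma$ is zero on the supports of the $a_\ell$ and has independent uniform signs elsewhere. Here $y=\sum_\ell|a_\ell\cdot\hat g|$.
\end{itemize}
Given $J\ge2$ slots, draw them independently and put $m=\min\{J,\lceil1/\delta\rceil\}$. If $J=m$, keep all of them. If $J>m$, keep $m-1$ slots chosen uniformly at random, and overwrite all vectors in the others by one common uniform sign vector. A slot {\em wins} if it is kept and its best score on $g$ strictly exceeds all scores in the other slots.

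\begin{lemma}\label{lem:select}
There are numbers $\vartheta\in[1-m\delta^2,1]$, $\tau\in[c\sqrt{\log m},C\sqrt{\log m}]$ and $\tau'\in[0,2\tau]$, and a function $\mathcal E(g)\ge0$ with $\E\mathcal E\le C(m\delta^2+\delta^{5/4})$, such that for all $g\neq0$, all $j$ and all $t\le y_j(g)$,
\[
\Prob(j\text{ wins}\mid g)\ge\frac\vartheta J\Big(1+\tau t-2t^2-\frac{\tau'}J\sum_{k\ne j}y_k(g)-\mathcal E(g)\Big).
\]
\end{lemma}

\begin{lemma}\label{lem:combine}
Let $K\ge3$. Consider a nonempty family of disjoint label sets $G$, each with a $b$-bit test $\phi_G$ of length at most $\delta\sqrt d$. Assume either that $b=1$, or that $4^b\le K$ and every $|G|\ge2^b$. Put $\Gamma=\sum_G\E[\phi_G(g)\mathbf 1_{\{Y\in G\}}]$. Then
\[
K\cdot Acc(R)\ge1+\Gamma/64-C\delta\sqrt{\log\min\{K,1/\delta\}} .
\]
\end{lemma}

\paragraph{Proof of the lower bound.}
The case $K=2$ follows from~\eqref{eq:two}, so let $K\ge3$. Let $\alpha$ be a small absolute constant. It is chosen after all the constants $c,C$ below, none of which depends on it, and $d_0$ is chosen last. Define $\delta\in(0,1/2]$ and $\lambda$ by
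\[
\delta\sqrt{\log\min\{K,1/\delta\}}=\alpha\eps,\qquad \lambda=\delta\sqrt d .
\]
The left side of the first equation increases with $\delta$, and $\sqrt{\log2/\log d}\le\eps\le1$. Hence $1/\log d\le\delta\le2\alpha\eps$ for $d\ge d_0$. We take $\alpha$ small enough that $C_1\delta\le\delta_0$. For tests of length at most $C_1\lambda$, Lemma~\ref{lem:combine} with $C_1\delta$ in place of $\delta$ gives
\begin{equation}\label{eq:comb}
K\cdot Acc(R)\ge1+\Gamma/64-C\alpha\eps .
\end{equation}

Call a label $i$ {\em dense} if $\mu\cdot s_i\ge c_0\lambda/2$ for some $\mu\in[-1,1]^d$ with $\|\mu\|\le\lambda$. Call it {\em sparse} if $a\cdot s_i\ge2\|a\|$ for some ternary $a$ with $\|a\|\le\lambda$.

\medskip\noindent{\em Case 1: the dense labels have mass at least $1/120$.}
Give every label its own plain slot. For a dense label, scale its vector down so that $\mu_i\cdot s_i=c_0\lambda/2$. For the other labels take $\mu_i=0$. The norm $\|g\|$ is independent of $(\hat g,Y)$. Together with (F2), this gives
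\[
\E y_Y=\frac{\E[\mu_Y\cdot g]}{\E\|g\|}\ge\frac{c_0\delta}{240},\qquad
\E y_Y^2=\frac{\E(\mu_Y\cdot g)^2}{d}\le2\delta^2 .
\]
Each $y_k$ has mean zero, so $\E\sum_{k\ne Y}y_k=-\E y_Y\le0$. Apply Lemma~\ref{lem:select} with $J=K$, $j=Y$ and $t=y_Y$, and average over $g$:
\[
K\cdot Acc(R)\ge1+c\,\delta\sqrt{\log m}-C(m\delta^2+\delta^{5/4}).
\]
The ratio of $m\delta^2+\delta^{5/4}$ to $\delta\sqrt{\log m}$ is at most $C\delta^{1/4}$ if $m\le\delta^{-1/2}$. Otherwise it is at most $C/\sqrt{\log(1/\delta)}$. For small $\alpha$ we therefore get $K\cdot Acc(R)\ge1+c\alpha\eps$.

\medskip\noindent{\em Case 2: the sparse labels have mass at least $1/120$.}
For a sparse label $i$ and its vector $a$, (F2) and Chebyshev's inequality give $\E[\sgn(a\cdot g)\mid Y=i]\ge1/2$. Use~\eqref{eq:comb} with singleton sets and $b=1$. Then $\Gamma\ge1/240$, which suffices for small $\alpha$.

\medskip\noindent{\em Case 3: neither of the above.}
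The labels of Lemma~\ref{lem:list} that are neither dense nor sparse have mass at least $1/120$. Let $G_k$ consist of those with $k(i)=k$. Discard every group with $p(G_k)<1/(500k^2)$. The remaining groups have total mass at least $1/120-1/300=1/200$.

For a remaining group $G_k$, let $\nu$ be the law of $g$ given $Y\in G_k$, and let $s$ be its mean. We check the hypotheses of Lemma~\ref{lem:test} with $\kappa=\kappa_k$ and $H=\{t:|(e_k)_t|>\kappa/\lambda\}$. Clearly $|H|\le\lambda^2/\kappa^2$, and
\[
\KL(\nu\|\gamma)=\log(1/p(G_k))\le\log(500k^2)\le8\kappa^2 .
\]
Let $e'$ be $e_k$ with its coordinates in $H$ set to zero. The vector $\lambda e'/\kappa$ lies in $[-1,1]^d$ and has norm at most $\lambda$. No $i\in G_k$ is dense, so $e'\cdot s_i<c_0\kappa/2$, and thus $(e_k-e')\cdot s_i\ge c_0\kappa/2$. Averaging over the group gives $\|s_H\|\ge c_0\kappa/2$. No $i\in G_k$ is sparse, and averaging gives the last hypothesis.

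Suppose now that, for a common $b$, groups of total mass at least $1/600$ satisfy both $\kappa_k\sqrt{b/\log d}\ge\eps/5$ and the size condition of Lemma~\ref{lem:combine}. Lemma~\ref{lem:test} then gives $\Gamma\ge c\eps-C\delta$, and~\eqref{eq:comb} finishes the proof for small $\alpha$. If $K_*\le10^7$, all groups qualify with $b=1$. If $K_*>10^7$, put $b_*=\lfloor\frac14\log_2K_*\rfloor$. One of the following three families has mass at least $1/600$.
\begin{itemize}
\item The groups with $k>K_*^{1/4}$. These qualify with $b=1$.
\item The groups with $k\le K_*^{1/4}$ and $|G_k|\ge2^{b_*}$. These qualify with $b=b_*$.
\item The groups with $k\le K_*^{1/4}$ and $|G_k|<2^{b_*}$.
\end{itemize}
The third family contains only $n\le\sqrt{K_*}$ labels. In that case take $n+1$ distinct sign vectors, assign these $n$ labels to them by a uniformly random injection, and give the leftover vector to all other labels. The expected accuracy is at least $1/(600(n+1))\ge2/K$, since $K_*>10^7$. \qed

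\section{Results}\label{sec:res}

\subsection{Consequences of the theorem}

The following statements are immediate from Theorem~\ref{thm}.

\begin{corollary}
Let $d\to\infty$.
\begin{enumerate}
\item For every fixed $K\ge2$, $Acc^w_{K,d}\to1/K$, and the difference has order $1/\sqrt{\log d}$.
\item For $K=K(d)\ge2$, we have $K\cdot Acc^w_{K,d}\to1$ if and only if $\log K=o(\log d)$.
\end{enumerate}
\end{corollary}

The worst-case quasi-accuracy of~\cite{yan} is at least $1/2$ for every $K$. It therefore exceeds the true worst-case accuracy by a factor of at least $K/8$.

\subsection{Comparison with earlier work}

The closest result is~\eqref{eq:two}, which is exact but covers only $K=2$. More recently, Zadeh and Constantinides~\cite{zc} studied the worst-case angle between a real vector and the nearest vector over a $q$-letter alphabet. They bound its cosine by $2\sqrt{\lfloor q/2\rfloor/H_d}$, where $H_d$ is the harmonic number, using a hard direction similar to that of~\cite{yan}. Their work extends the single-angle problem to larger alphabets, whereas ours concerns partitions into many classes. Ghane et al.~\cite{ghane} analyze one-bit multiclass linear classifiers obtained by regularized training, which is a different question from worst-case representation. We know of no earlier determination of the order of $Acc^w_{K,d}-1/K$ for any $K\ge3$.

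Several ingredients have precedents. Equal planar sectors are used as a hard multiclass example by Daniely et al.~\cite{daniely}. Inequality~\eqref{eq:total} is modelled on the inequality of O'Donnell and Servedio~\cite{os}, by which the degree-one Fourier coefficients of a decision tree with $K$ leaves sum to at most $\sqrt{\log_2K}$. A leaf is a subcube, and its conditional variance is explicit. Lemma~\ref{lem:var} supplies the corresponding estimate for our decision regions, and its last step is a Cram\'er--Rao argument. Bounding the Gaussian measure of a translated cone by Jensen's inequality is standard. Friedlander~\cite{fried} does this for the normal cones of $0/1$ polytopes.

\section{Discussion}\label{sec:disc}

\subsection{Limitations of the analysis}

Theorem~\ref{thm} determines the advantage over guessing up to absolute constants. For $K\ge3$ it gives neither the leading constant nor monotonicity in $d$. We have not optimized $c$, $C$ or $d_0$. As in~\cite{yan}, the inputs are isotropic and the learner chooses the best binary vectors. The upper bound thus applies to every training rule. The lower bound is an existence statement and makes no claim about majority-rule training.

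\subsection{Further discussion of ties}

Counting ties as errors does not affect the theorem. The upper bound uses only that each decision region predicts at most one label, so it also holds when ties are broken by a fixed order of the labels. Breaking ties can only help the lower bound.

\section{Conclusion}

We extended the two-class theorem of Yan et al.\ to every number of classes. In the worst case, binary class hypervectors beat guessing by a relative margin of order $\min\{1,\sqrt{\log K/\log d}\}$. The margin vanishes as the dimension grows precisely when the number of classes is subpolynomial in the dimension.

\appendix
\section{Appendix}

\subsection{Proofs for the upper-bound lemmas}

\paragraph{Proof of Lemma~\ref{lem:var}.}
Let $\nu=\gamma(\cdot\mid\mathcal C)$ and $s=\E_\nu g$. By (F1), it suffices to bound the variance loss by $C\|s\|^2$. We do this by constructing a vector field that is close to $h$ on $\mathcal C$ and vanishes outside it.

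\smallskip\noindent{\em Step 1: the normals.}
Put $a_j=(B-B_j)/\|B-B_j\|$, so that $\mathcal C=\{x:a_j\cdot x>0\text{ for all }j\}$. On its support, $a_j$ has constant absolute value and the signs of $B$. Define integers $k_j$ by $4^{k_j}\le|\mathrm{supp}\,a_j|<4^{k_j+1}$. Then
\begin{equation}\label{eq:angles}
0\le a_i\cdot a_j\le2\cdot2^{-|k_i-k_j|},\qquad |a_j\cdot u_\ell|\le2\cdot2^{-|k_j-\ell|}.
\end{equation}
The divergence theorem gives $s=\sum_j\omega_ja_j$ with $\omega_j\ge0$. Since $a_i\cdot a_j\ge0$ for all $i$, a line parallel to $a_j$ either misses $\mathcal C$ or meets it in a half-line $\{a_j\cdot x>t\}$ with $t\ge0$. Therefore
\begin{equation}\label{eq:centroid}
a_j\cdot s\ge\sqrt{2/\pi},\qquad
\sqrt{2/\pi}\sum_j\omega_j\le\sum_j\omega_j\,a_j\cdot s=\|s\|^2 .
\end{equation}

\smallskip\noindent{\em Step 2: an inward shift for each scale.}
For $\ell\in\mathbb Z$, define
\[
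\beta_\ell=\sum_j\omega_j2^{-|k_j-\ell|/4},\qquad v_\ell=\sum_j\omega_j2^{-|k_j-\ell|/4}a_j .
\]
Then $\|v_\ell\|\le\beta_\ell$ and $v_\ell\cdot s\ge0$. By~\eqref{eq:centroid},
\begin{equation}\label{eq:sums}
\sum_\ell(\beta_\ell+v_\ell\cdot s)\le C\|s\|^2 .
\end{equation}
From~\eqref{eq:angles} and the triangle inequality,
\[
a_i\cdot a_j\le2\cdot2^{-|k_i-k_j|/2}\le2\cdot2^{|k_i-\ell|/2-|k_j-\ell|/2}.
\]
The Cauchy--Schwarz inequality now gives
\begin{align*}
\frac2\pi\le\Big(\sum_j\omega_j\,a_i\cdot a_j\Big)^2
&\le(v_\ell\cdot a_i)\sum_j\omega_j2^{|k_j-\ell|/4}\,a_i\cdot a_j\\
&\le(v_\ell\cdot a_i)\cdot2\beta_\ell\,2^{|k_i-\ell|/2}.
\end{align*}
That is,
\begin{equation}\label{eq:shift}
\pi\beta_\ell\,v_\ell\cdot a_i\ge2^{-|k_i-\ell|/2}\qquad\text{for all }i,\ell .
\end{equation}
Taking $\ell=k_i$ shows that $\pi\beta_{k_i}^2\ge1$. By~\eqref{eq:sums}, the set $\mathcal A=\{k_1,\dots,k_n\}$ has at most $C\|s\|^2$ distinct elements.

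\smallskip\noindent{\em Step 3: the vector field.}
Set
\[
\theta_\ell(x)=\min\Big\{1,\ \min_j2^{|k_j-\ell|/2}(a_j\cdot x)_+\Big\},\qquad
\xi=\sum_{\ell=0}^{L-1}\theta_\ell u_\ell .
\]
The field $\xi$ is bounded and Lipschitz, and it vanishes outside $\mathcal C$. Put $v=\pi\beta_\ell v_\ell$. By~\eqref{eq:shift}, $\mathcal C+v\subset\mathcal C$ and $\theta_\ell=1$ on $\mathcal C+v$. Hence
\[
\nu(\theta_\ell=1)\ge\frac{\gamma(\mathcal C+v)}{\gamma(\mathcal C)}
=\E_\nu e^{-v\cdot g-\|v\|^2/2}\ge1-v\cdot s-\|v\|^2/2 .
\]
If $\beta_\ell\le1$, this gives $\nu(\theta_\ell<1)\le\pi v_\ell\cdot s+5\beta_\ell$. The same bound is trivial if $\beta_\ell>1$. By~\eqref{eq:sums},
\begin{equation}\label{eq:close}
\E_\nu\|h-\xi\|^2\le\sum_{\ell=0}^{L-1}\nu(\theta_\ell<1)\le C\|s\|^2 .
\end{equation}

\smallskip\noindent{\em Step 4: its derivative.}
Almost everywhere,
\[
\tr\big((\nabla\xi)^2\big)=\sum_{\ell,\ell'}(u_{\ell'}\cdot\nabla\theta_\ell)(u_\ell\cdot\nabla\theta_{\ell'}).
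\]
Consider a nonzero term at $x\in\mathcal C$. There are indices $j,j'$, attaining the minima that define $\theta_\ell(x)$ and $\theta_{\ell'}(x)$, such that
\[
\nabla\theta_\ell=2^{|k_j-\ell|/2}a_j,\qquad \nabla\theta_{\ell'}=2^{|k_{j'}-\ell'|/2}a_{j'} .
\]
Put $P=|k_j-\ell|+|k_{j'}-\ell'|$ and $Q=|k_j-\ell'|+|k_{j'}-\ell|$. Minimality gives
\[
2^{|k_j-\ell|/2}a_j\cdot x\le2^{|k_{j'}-\ell|/2}a_{j'}\cdot x,\qquad
2^{|k_{j'}-\ell'|/2}a_{j'}\cdot x\le2^{|k_j-\ell'|/2}a_j\cdot x .
\]
Multiplying these shows that $P\le Q$. By~\eqref{eq:angles}, the term has absolute value at most
\[
4\cdot2^{P/2-Q}\le4\cdot2^{-(P+Q)/4}\le4\sum_{k\in\mathcal A}2^{-(|k-\ell|+|k-\ell'|)/4}.
\]
Summing over $\ell,\ell'$ gives $\tr((\nabla\xi)^2)\le C|\mathcal A|\le C\|s\|^2$.

\smallskip\noindent{\em Step 5: the variance.}
All integrands in (F3) vanish almost everywhere outside $\mathcal C$, so those identities also hold under $\nu$. Thus
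\begin{align*}
\Var_\nu(h\cdot g)&\ge2\,\mathrm{Cov}_\nu(h\cdot g,\xi^*)-\Var_\nu(\xi^*)\\
&=L-\E_\nu\|h-\xi\|^2-\E_\nu\tr\big((\nabla\xi)^2\big)\ \ge\ L-C\|s\|^2,
\end{align*}
by~\eqref{eq:close} and Step 4. \qed

\paragraph{Proof of Lemma~\ref{lem:sector}.}
We show that $\mu\le(1+C\Delta)N(s,I)$ as measures. This suffices, because in polar coordinates the $N(s,I)$-measure of the sector is at most
\[
\frac1K\int_0^\infty te^{-(t-\|s\|)^2/2}\,dt\le\frac{1+\sqrt{2\pi}\|s\|}K .
\]

Replace $z\sim\mu$ by $\sqrt{1-\eta}\,z+\sqrt\eta\,z'$, where $z'$ is an independent standard Gaussian vector. The relative density becomes positive and smooth with bounded gradient. It stays bounded and log-concave, and $\Delta$ becomes $(1-\eta)\Delta$. The claimed domination passes to the limit $\eta\to0$, so we may work with the smoothed measure. After translating its mean to $0$, we have $d\mu=e^{-V}d\gamma_2$, where $\gamma_2=N(0,I)$ and $V$ is smooth and convex. We must show that $e^{-V}\le1+C\Delta$.

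Integration by parts gives $\E_\mu\nabla V=0$ and $\E_\mu[z\cdot\nabla V]=\Delta$. Convexity gives
\begin{equation}\label{eq:convex}
V(y)\ge V(z)+\nabla V(z)\cdot(y-z).
\end{equation}
Averaging over $z\sim\mu$ yields $\inf V\ge\E_\mu V-\Delta$. So $W=V-\inf V$ is nonnegative and $\E_\mu W\le\Delta$.

Since $I/2\preceq\Sigma\preceq I$, (F5) shows that the Lebesgue density of $\mu$ is at least $c$ on the disc of some absolute radius $2\rho$ about $0$. For $\|y\|\le\rho$, convexity bounds $W(y)$ by its average over the disc of radius $\rho$ about $y$. Hence
\begin{equation}\label{eq:disc}
W(y)\le C\Delta\qquad(\|y\|\le\rho).
\end{equation}
Maximize the right side of~\eqref{eq:convex} over $\|y\|\le\rho$. With~\eqref{eq:disc} and $W(z)\geq0$, this gives $\rho\|\nabla V(z)\|\le C\Delta+z\cdot\nabla V(z)$. Thus $\E_\mu\|\nabla V\|\le C\Delta$, and (F4) gives $\int|e^{-V}-1|\,d\gamma_2\le C\Delta$. Some $y$ with $\|y\|\le\rho$ therefore has $e^{-V(y)}\le1+C\Delta$. By~\eqref{eq:disc}, $\sup e^{-V}=e^{W(y)}e^{-V(y)}\le1+C\Delta$. \qed

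\subsection{Proofs for the lower-bound lemmas}

\paragraph{Proof of Lemma~\ref{lem:list}.}
Let $\rho$ be the least radius for which $I=\{i:\|R_i-R_1\|\le\rho\}$ has mass at least $0.99$. Class $1$ lies in a half-space, so $\rho>0$. Put
\[
T_i=(R_i-R_1)/\rho,\qquad F(g)=\max_{i\in I}T_i\cdot g,\qquad w=\E F .
\]
The set $\{T_i\}_{i\in I}$ lies in the unit ball and contains both $0$ and a unit vector. Hence $w\ge1/\sqrt{2\pi}$, and $\Var F\le1$ by (F2). Cantelli's inequality gives
\[
\Prob\big(\E[F\mid Y]\ge w/2\big)\ge\frac{w^2}{4+w^2}\ge\frac1{1+8\pi}>0.038 .
\]
For $i\in I$ of positive mass, $\E[F\mid Y=i]=T_i\cdot s_i$. So the labels $i\in I$ with $T_i\cdot s_i\ge w/2$ have mass at least $0.028>1/40$. Apply (F6) to $\{T_i\}_{i\in I}$. Each of these labels has an index $k$ with $t_k\cdot s_i\ge w/4$. Take $e_k=t_k/\|t_k\|$, or any unit vector if $t_k=0$. \qed

\paragraph{Proof of Lemma~\ref{lem:test}.}
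{\em Step 1: truncation.}
Let $f_A(x)=\int_0^xe^{-t^2/(2A)}dt$. This function is odd and bounded by $\sqrt{\pi A/2}$. We claim that for each $M\ge1$ there is an integer $A=A(M)\ge1$ with the following property. Suppose $X$ is symmetric under $P$ with $\E_Pe^{tX}\le e^{t^2/2}$ for all $t$. Then
\begin{equation}\label{eq:trunc}
\zeta=\E_QX\in[0,2],\quad \KL(Q\|P)\le M\zeta^2\quad\Longrightarrow\quad \E_Qf_A(X)\ge\zeta/2 .
\end{equation}
If $\zeta=0$, then $Q=P$ and the claim is clear. Otherwise put $\chi=X-f_A(X)$ and $t=4M\zeta\le8M$. We have $\E_P\chi=0$ and $|\chi|\le\min\{|X|,|X|^3/A\}$. So
\[
\log\E_Pe^{t\chi}\le t^2\,\E_P\big[\chi^2e^{8M|X|}\big]\le t^2C_M/A^2,
\]
where $C_M$ depends only on $M$. By (F1), $\E_Q\chi\le\zeta/4+4M\zeta C_M/A^2$. This is at most $\zeta/2$ for large $A$, which proves~\eqref{eq:trunc}.

\smallskip\noindent{\em Step 2: blocks.}
Sort $H$ by decreasing $|s_t|$ and cut it into consecutive blocks $S_0,S_1,\dots$ of sizes $1,2,4,\dots$. The last block may be incomplete, and there are at most $1+\log_2d$ blocks. Taking $\sgn(0)=1$, put
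\[
Z_\ell=|S_\ell|^{-1/2}\sum_{t\in S_\ell}\sgn(s_t)g_t,\qquad \zeta_\ell=\E_\nu Z_\ell\in[0,2].
\]
The sorting gives $\|s_{S_{\ell+1}}\|^2\le2\zeta_\ell^2$, and $\|s_{S_0}\|=\zeta_0$. Hence $\sum\zeta_\ell^2\ge\|s_H\|^2/3\ge c_0^2\kappa^2/12$.

Let $D_\ell$ be the relative entropy of the $\nu$-law of $Z_\ell$ with respect to $N(0,1)$. Superadditivity gives $\sum D_\ell\le8\kappa^2\le M\sum\zeta_\ell^2$, where $M=96/c_0^2$. Call $\ell$ {\em regular} if $D_\ell\le2M\zeta_\ell^2$. The regular indices carry at least half of $\sum\zeta_\ell^2$. Fix $A=A(2M)$, which is an absolute constant.

\smallskip\noindent{\em Step 3: noise from unused coordinates.}
For $\delta_0$ small, the complement of $H$ contains at least $d/(2A|H|)\ge\kappa^2/(2A\delta^2)$ disjoint sets of size $A|H|$. Let $\nu'=\nu_H\otimes\gamma_{H^c}$, where subscripts denote marginals. By the chain rule, both $\KL(\nu\|\nu')$ and $\KL(\nu'\|\gamma)$ are at most $8\kappa^2$. By superadditivity conditional on $g_H$, one of the disjoint sets, say $U$, satisfies
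\begin{equation}\label{eq:noise}
\KL(\nu_{H\cup U}\|\nu'_{H\cup U})\le16A\delta^2 .
\end{equation}
Split $U$ into sets $U_\ell$ of size $A|S_\ell|$. Let $a_\ell$ equal $\sgn(s_t)$ on $S_\ell$, $1$ on $U_\ell$, and $0$ elsewhere. Then $\sum\|a_\ell\|\le C\sqrt{|H|}\le C\delta\sqrt d$.

Put $x_\ell=\sgn(a_\ell\cdot g)$. Under $\nu'$ this is the sign of $Z_\ell$ plus independent $N(0,A)$ noise. So
\[
\bar x_\ell:=\E_{\nu'}x_\ell=\sqrt{2/(\pi A)}\;\E_\nu f_A(Z_\ell).
\]
By~\eqref{eq:trunc}, $\bar x_\ell\ge c\zeta_\ell$ for regular $\ell$. Therefore $V:=\sum_\ell\bar x_\ell^2\ge c\kappa^2$.

\smallskip\noindent{\em Step 4: choosing $b$ bits.}
For a set $I$ of indices write $V_I=\sum_{\ell\in I}\bar x_\ell^2$. Partition the indices greedily, closing a part as soon as it has $b$ elements or $V_I\ge1$. Every part has $|I|\le b$ and $V_I\le2$. The number $n$ of parts is at most $V+C(\log d)/b$.

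Let $D'_I$ be the relative entropy of the $\nu'$-law of $(x_\ell)_{\ell\in I}$ with respect to uniform signs. Under $\gamma$ the $x_\ell$ are independent and uniform. So the sum of $D'_I$ over the parts is at most $8\kappa^2\le M'V$, for an absolute $M'\ge1$. The quantities $V_I-V/(2n)-D'_I/(2M')$ thus have a nonnegative sum, and some part satisfies
\[
D'_I\le2M'V_I,\qquad V_I\ge\frac V{2n}\ge c\min\{1,\kappa^2b/\log d\}.
\]
Apply~\eqref{eq:trunc} to $X=\sum_{\ell\in I}\bar x_\ell x_\ell/\sqrt{V_I}$, with $\zeta=\sqrt{V_I}$ and $A'=A(2M')$. The function $f_{A'}(X)/\sqrt{\pi A'/2}$ is odd in $(x_\ell)_{\ell\in I}$, takes values in $[-1,1]$, and has $\nu'$-mean at least $c\sqrt{V_I}$. It is a convex combination of odd $\{\pm1\}$-valued functions, so one of these, $\phi$, has $\E_{\nu'}\phi\ge c\sqrt{V_I}$.

By~\eqref{eq:noise} and Pinsker's inequality, $|\E_\nu\phi-\E_{\nu'}\phi|\le C\delta$. If $|I|<b$, add unused coordinate vectors that $\phi$ ignores. This adds at most $b\le\delta\sqrt d$ to the length. \qed

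\paragraph{Proof of Lemma~\ref{lem:select}.}
Given $g$, the best score of slot $k$ on $\hat g$ is $y_k$ plus a sum of independent centered variables, each bounded by $2\|\hat g\|_\infty$. Its variance is $1-v_k$, where $v_k=\sum_n\eta_{kn}\hat g_n^2$. For a plain slot $\eta_{kn}=\mu_n^2$. For a test slot, $\eta_{kn}$ indicates whether coordinate $n$ lies in a support of the test. In both cases $\eta_{kn}\in[0,1]$ and $\sum_n\eta_{kn}\le\delta^2d$. Since $\E[\hat g\hat g^{\mathsf T}]=I/d$,
\begin{equation}\label{eq:moments}
\E y_k^2\le\delta^2,\qquad \E v_k\le\delta^2 .
\end{equation}
Let $\Omega=\{g:\sum_n\hat g_n^6\le16/d^2\}$. As $\E g_1^6=15$, Chebyshev's inequality gives $\gamma(\Omega^c)\le C/d$. On $\Omega$ we have $\|\hat g\|_\infty\le2d^{-1/3}$, and H\"older's inequality gives $v_k\le3\delta^{4/3}\le1/2$ for all $k$.

Fix $g\in\Omega$ and a set of kept slots that contains $j$. There are $m$ independent competing scores. If a common overwriting vector is present, it is one of them and has $y=v=0$. Replace the scores one at a time by Gaussian variables with the same mean and variance. In each score separately, the event that $j$ wins is a half-line or empty. By the Berry--Esseen theorem, its probability changes by at most $Cmd^{-1/3}$ in total. Lowering the mean of score $j$ from $y_j$ to $t$ can only lower that probability.

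We now compare with independent standard Gaussian scores $X_k$. For $0\le v\le1/2$,
\[
\log\frac{dN(y,1-v)}{dN(0,1)}(x)\ge xy-\frac{y^2}2-v(x-y)^2\ge xy-2y^2-2vx^2 .
\]
The event that $X_j$ is the largest has probability $1/m$. Let $\tau=\E\max_kX_k$, which has order $\sqrt{\log m}$. Conditional on this event, $X_j$ has mean $\tau$ and second moment at most $C\log m$. By symmetry, every other $X_k$ has conditional mean $-\tau/(m-1)$ and conditional second moment at most $m/(m-1)\le2$. Integrate the likelihood ratio over this event and use $e^x\ge1+x$. It follows that $m$ times the winning probability is at least
\[
1+\tau t-2t^2-\sum_{k\ne j,\ k\text{ kept}}\Big(\frac{\tau y_k}{m-1}+2y_k^2+4v_k\Big)-C\delta^{4/3}\log m-Cm^2d^{-1/3}.
\]
Since $m\le2/\delta$ and $\delta\ge1/\log d$, the last two error terms total at most $C\delta^{5/4}$.

Next average over the kept set. Slot $j$ is kept with probability $\vartheta m/J$, where $\vartheta=1$ if $J=m$ and $\vartheta=1-1/m\ge1-m\delta^2$ otherwise. Given that $j$ is kept, each other slot is kept with the same probability $\rho\le(m-1)/(J-1)$. The stated inequality follows on $\Omega$ with
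\[
\tau'=\frac{\tau\rho J}{m-1}\le2\tau,\qquad \mathcal E=\rho\sum_{k=1}^J(2y_k^2+4v_k)+C\delta^{5/4}.
\]
By~\eqref{eq:moments}, $\E[\mathcal E\mathbf 1_\Omega]\le C(m\delta^2+\delta^{5/4})$.

Outside $\Omega$, set $\mathcal E=1+\tau^2+\frac{\tau'}J\sum_k|y_k|$. This makes the claimed lower bound nonpositive. By~\eqref{eq:moments} and the Cauchy--Schwarz inequality, $\E[\mathcal E\mathbf 1_{\Omega^c}]\le C(\log m)/\sqrt d\le C\delta^{5/4}$. \qed

\paragraph{Proof of Lemma~\ref{lem:combine}.}
Replacing some $\phi_G$ by $-\phi_G$ if necessary, we may assume that every term of $\Gamma$ is nonnegative. Write $K=2^bJ_1+J_0$ with $0\le J_0<2^b$. Use $J_1$ test slots and $J_0$ plain slots of bias zero. Together they have exactly $K$ positions for vectors. With $J=J_0+J_1$, the hypotheses give
\[
J\ge2,\qquad J_0\le J_1,\qquad J_0\le K/3,\qquad 2^bJ\le2K .
\]

\smallskip\noindent{\em Step 1: distributing the tests.}
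For each test slot $j$ we choose a test $\phi_j$ and weights $w_j(i)\ge0$ such that
\begin{gather*}
W_j:=\sum_iw_j(i)\le1,\qquad \sum_jw_j(i)\le2^{1-b}\ \text{ for all }i,\\
\Gamma':=2^b\sum_j\E[w_j(Y)\phi_j(g)]\ge\Gamma/2 .
\end{gather*}
If $b=1$, rank the labels $i$ by $\E[\phi_G(g)\mathbf 1_{\{Y=i\}}]$, where $G$ is the set containing $i$. Give one slot each to the labels with the largest positive values, up to $J_1\ge K/3$ of them. Such a slot has $\phi_j=\phi_G$, and $w_j$ is the point mass at $i$. Then $\Gamma'\ge2\Gamma/3$.

If $b>1$, give $\lfloor|G|/2^b\rfloor$ slots to $G$, with $\phi_j=\phi_G$ and $w_j$ the uniform distribution on $G$. For $i\in G$, the sum $\sum_jw_j(i)$ does not depend on $i$ and lies in $[2^{-b-1},2^{-b}]$. So $\Gamma'\ge\Gamma/2$. In both cases, each unused test slot gets $w_j=0$ and any test from the family.

\smallskip\noindent{\em Step 2: distributing the labels.}
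Put
\[
r_i=1-\frac{J_0}K-\frac{2^b}8\sum_j\Big(w_j(i)+\frac{W_j}K\Big),\qquad
\rho_j=\frac{1-W_j/4}{\sum_ir_i}.
\]
The constraints on the weights give $r_i\ge1-\frac13-\frac12>0$. Also $\sum_ir_i=2^b\sum_j(1-W_j/4)$, so $2^b\sum_j\rho_j=1$.

Define a matrix $Q$ with rows indexed by labels and columns by positions. The column of a plain slot has all entries $1/K$. For position $x\in\{\pm1\}^b$ of test slot $j$, set
\[
Q_{i,(j,x)}=r_i\rho_j+\begin{cases}w_j(i)/4&\text{if }\phi_j(x)=1,\\ W_j/(4K)&\text{if }\phi_j(x)=-1.\end{cases}
\]
Each $\phi_j$ takes each of its values $2^{b-1}$ times, so all rows and columns sum to $1$. By the Birkhoff--von Neumann theorem, there is a random bijection from labels to positions with marginals $Q$. Draw it independently of the slots and of $g$.

\smallskip\noindent{\em Step 3: the accuracy.}
Almost surely, the unique best position in a kept test slot is $x=(\sgn(a_\ell\cdot g))_\ell$. Let $q_j(g)$ be the entry of $Q$ in row $Y$ at this position of slot $j$, and let $q_j=1/K$ for a plain slot. For a test slot,
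\[
q_j=r_Y\rho_j+\frac18\Big(w_j(Y)+\frac{W_j}K\Big)+\frac{\phi_j(g)}8\Big(w_j(Y)-\frac{W_j}K\Big).
\]
Summed over the test slots, the first two terms give $2^{-b}(1-J_0/K)=J_1/K$. The third term is at most the second in absolute value, and $\E\phi_j(g)=0$. Summing over all $J$ slots, we obtain
\begin{equation}\label{eq:q}
0\le\sum_jq_j\le\frac{2J}K,\qquad
\E\sum_jq_j=\frac JK+\frac{\Gamma'}{8\cdot2^b}\ge\frac JK\Big(1+\frac\Gamma{32}\Big).
\end{equation}
All $y_j$ are nonnegative here. Lemma~\ref{lem:select} with $t=0$ gives $\Prob(j\text{ wins}\mid g)\ge\frac\vartheta J(1-\mathcal E')$ for every $j$, where $\mathcal E'=\mathcal E+\frac{\tau'}J\sum_ky_k\ge0$. By~\eqref{eq:moments} and $m\le2/\delta$, we have $\E\mathcal E'\le C\delta\sqrt{\log m}$.

The expected accuracy of the random classifier is at least $\E\sum_jq_j\,\Prob(j\text{ wins}\mid g)$. By~\eqref{eq:q},
\[
K\cdot Acc(R)\ge\vartheta\big(1+\Gamma/32-2\,\E\mathcal E'\big).
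\]
Finally, $1\ge\vartheta\ge1-2\delta\ge1/2$ and $\log m\le2\log\min\{K,1/\delta\}$, which gives the claim. \qed

\end{document}
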